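# Minimax Regret of Meta-Level Adaptive Designs: How Much Delay Can Surrogate Outcomes Remove?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-level adaptive design combines $J$ candidate designs that keep learning during a trial. Zhang et al. (2024) showed how to estimate each candidate's mean primary outcome along the observed history. We determine how closely a design can match the best of these values. The trial has two arms, i.i.d. participants, outcomes in $[0,1]$, randomization probabilities in $[\zeta,1-\zeta]$, and $T$ batches of size $m$. The primary outcome arrives after $K\le T$ periods. The surrogate available after $k$ periods predicts it with root mean squared error at most $\epsilon_k$, for a known nonincreasing curve with $\epsilon_0=1$. Against arbitrary adaptive candidates, and when $K\log_2J\le T$, the minimax expected regret per participant has order
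$$\sqrt{\frac{\log J}{mT}}+\frac1T\sum_{k<K}\min\{1,\epsilon_k\sqrt{\log J}\},$$
with constants depending only on $\zeta$. We also find the exact order for all larger $J$. An explicit design attains it without an outcome model, and not knowing the curve costs at most logarithmic factors. In contrast, a design that sees the candidates only through their logged probabilities, such as the Online Super Learner design of Zhang et al., has worst-case regret at least of order $T^{-1/2}$ per participant. This holds however large the batches and however accurate the surrogates.

## 1 Introduction

### 1.1 Overview

Trials that adapt treatment allocation often wait a long time for the primary outcome. Surrogates arrive sooner but are imperfect, so an experimenter may have several plausible ways to adapt. Zhang et al. (2024) proposed keeping a library of candidate designs and choosing among them online. Their procedure, TMLE-OSLAD, evaluates each candidate by targeted maximum likelihood estimation (TMLE) and follows the one with the highest lower confidence bound.

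Their theory concerns estimation: under regularity conditions, each candidate's value is estimated at rate $n^{-1/2}$ from $n$ participants. It does not say how well the participants fare under the meta-level design. We study the gap between their mean outcome and the value of the best candidate. We ask how small any design can make this gap, and how the answer depends on the surrogates.

First, we prove a lower bound for every design that respects the candidates' positivity constraint. The bound reduces the whole sequence of surrogates to one number, the *effective delay*. For two candidates, this number is the area under the surrogate error curve. For larger libraries the errors are magnified. In a long trial, errors of order $1/\sqrt{\log J}$ already make the worst case as hard as having no surrogates. This does not happen with fixed treatment rules.

Second, we construct a design that matches the lower bound for every $T$, $m$, $K\le T$, $J$ and known error curve. It needs no smoothness, no outcome model, and no knowledge of the covariate distribution.

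Third, we show that TMLE-OSLAD cannot attain this rate in general, even with a different estimator or selection criterion. The logged probabilities that define its estimands carry too little information. An optimal design must also evaluate the candidates' randomization functions at other covariate values.

The lower bounds are worst-case statements over libraries. They do not assert that the particular library simulated by Zhang et al. is difficult.

### 1.2 Related Work

**Delayed outcomes.** Write $D=mK$ for the delay measured in participants. With adversarial outcomes, the total cost of delay has order $\sqrt{nD\log J}$ (Weinberger and Ordentlich, 2002; Levy et al., 2025). For i.i.d. participants and $J$ *fixed* policies, Dudík et al. (2011) obtain regret of order $(D+\sqrt n)\sqrt{\log(nJ)}$ without assuming positivity. Additive delay bounds also hold for finitely many stochastic arms (Joulani et al., 2013). Our setting lies between these two: the population is stationary, but the candidates change arbitrarily in response to the data. None of these results covers surrogates.

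**Surrogate outcomes.** The closest work is K. W. Zhang et al. (2026). They bound the Bayesian regret of Thompson sampling with progressively revealed Gaussian outcomes in terms of a mutual information. Esposito et al. (2023) study delayed bandits with one immediately observed intermediate state. Wei et al. (2020) and Flaspohler et al. (2021) use loss predictions in contextual bandits and in delayed online learning, respectively. We know of no earlier matching minimax bounds in terms of a whole surrogate error curve.

**Techniques.** Our design uses exponential weights (Auer et al., 2002), fixed-point forecasts in the spirit of Vovk et al. (2005), and proximal gradient steps (Duchi et al., 2010). Learning a regression only along queried directions is familiar from multicalibration (Hébert-Johnson et al., 2018). The analysis uses a martingale change of measure, as in Seldin et al. (2012). The lower bound uses the splitting of posterior means from Aumann and Maschler (1995).

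Section 2 gives the setup, Section 3 the design, and Section 4 the theoretical results. Section 5 concludes. All proofs are in the appendices.

## 2 Meta-Level Designs and Their Regret

### 2.1 Statistical Setup

**Sequential data structure.** At each time $t=1,\dots,T$, we enroll $m$ participants, so $n=mT$. Participant $i$ enrolls at time $t_i$ and has covariates $W_i\in\mathcal W$ and potential outcomes $Y_{i,k}(a)\in[0,1]$, for $a\in\{0,1\}$ and $1\le k\le K\le T$. These full data are i.i.d. with law $Q$. Under treatment $A_i$, the outcome $Y_{i,k}=Y_{i,k}(A_i)$ is revealed at the start of time $t_i+k$. The primary outcome is $Y_K$.

Set $Y_0=0$, $\theta_k(w)=E[Y_k(1)-Y_k(0)\mid W=w]$ and $\theta=\theta_K$. Inner products and norms of functions are those of $L^2(Q_W)$.

**Candidate designs.** At time $t$, before enrollment, a library of $J\ge2$ candidates issues functions $g_{1,t},\dots,g_{J,t}$. Here $g_{j,t}(w)$ is the probability with which candidate $j$ would assign treatment 1 at covariate value $w$. The functions may depend measurably on the whole observed history. For participant $i$, we abbreviate $g_{j,t_i}$ to $g_{j,i}$.

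**Meta-level designs.** A design assigns $A_i=1$ with probability $\pi_i$. It may use all observed data, including the current batch's covariates, all functions issued so far, and external randomization.

**Assumption 1 (Strong positivity).** For a fixed $\zeta\in(0,1/2)$, all $g_{j,t}(w)$ and $\pi_i$ lie in $[\zeta,1-\zeta]$.

**Assumption 2 (Surrogate error curve).** For numbers $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_K=0$,
$$E\{Y_K(a)-Y_k(a)\}^2\le\epsilon_k^2\qquad\text{for all }a\text{ and }k.$$

Any prespecified $[0,1]$-valued prediction of $Y_K$ from a participant's first $k$ periods can serve as $Y_k$. We set $\epsilon_k=0$ for $k>K$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\zeta$.

### 2.2 Evaluation of a Meta-Level Design

The context-specific estimand of Zhang et al. (2024) is
$$\Psi_j=\frac1n\sum_{i=1}^n\big\{E[Y_K(0)\mid W=W_i]+g_{j,i}(W_i)\theta(W_i)\big\}.$$
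Define $\Psi_\pi$ in the same way, with $\pi_i$ in place of $g_{j,i}(W_i)$. The total regret is
$$R=n\big(\max_j\Psi_j-\Psi_\pi\big)=\max_j\sum_{i=1}^n\{g_{j,i}(W_i)-\pi_i\}\theta(W_i).$$
Worst cases are taken jointly over $Q$ and the library. A candidate may therefore have outside knowledge of $Q$.

### 2.3 Effective Delay

Let $L=\lfloor\log_2J\rfloor$ and $\tau=\lfloor T/L\rfloor$. The effective delay is
$$\Lambda=\sum_{0\le k<\tau}\min\{1,\epsilon_k\sqrt L\}+\Big(\sum_{k\ge\tau}\min\{k+1,\,T\epsilon_k^2\}\Big)^{1/2}.$$
The second term vanishes when $KL\le T$. For $J=2$, we have $\Lambda=\sum_{k<K}\epsilon_k$.

## 3 A Multi-Level Design Using Surrogate Outcomes

The design computes a mixture of the candidates from early outcomes and revises it as later outcomes arrive. The revisions show the directions in which the early outcomes were misleading. They are accumulated into correction functions for later participants.

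### 3.1 Levels of Follow-Up

For $k\ge0$ and $\ell\ge0$, define
$$c_k=\max\Big\{\frac1L,\frac{k+1}T\Big\}^{1/2},\qquad a_\ell=2^{-\ell}\max_k(\epsilon_k\wedge c_k),\qquad k_\ell=\min\{k:\epsilon_k\le a_\ell\}.$$
Level $\ell$ uses the outcome $Y_{k_\ell}$. For $\ell\ge1$ we have $1\le k_\ell\le K$, and we put $L_\ell=\min\{L,T/k_\ell\}$. Such a level is *fast* if $k_\ell\le\tau$, so that $L_\ell=L$. Otherwise it is *slow*, and $L_\ell=T/k_\ell$.

**Lemma 1 (Decomposition of the effective delay).** We have $\Lambda\gtrsim\max\{1,k_0\}$, and $a_\ell\sqrt{L_\ell}\le2^{-\ell}$ for $\ell\ge1$. Moreover,
$$\Lambda\asymp\sqrt L\sum_{\ell\text{ fast}}a_\ell k_\ell+\Big(T\sum_{\ell\text{ slow}}a_\ell^2k_\ell\Big)^{1/2}.\tag{1}$$

### 3.2 Updates and Treatment Assignment

If $L\ge n$, we use equal randomization. Suppose $L<n$, and let $H$ be the smallest integer with $2^{-H}\le\sqrt{L/n}$. We use levels $0,\dots,H$.

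**Tuning.** Let $D_\ell$ be $m$ times the smallest power of two that is at least $\max\{k_\ell,1\}$. Put $\kappa_\ell=a_\ell/\sqrt L$ for fast levels, and $\kappa_\ell=0$ for slow levels and level 0. Define
$$\beta=\Big(\frac1n\sum_{\ell\le H,\ \ell\text{ slow}}a_\ell^2D_\ell\Big)^{1/2},\qquad b_\ell=\kappa_\ell+\beta,\qquad s_\ell=2^{-\ell}+\beta,$$
$$\lambda_\ell=\frac{\zeta\sqrt{L/n}}{5s_\ell},\qquad \frac1{\eta_\ell}=\frac4{\lambda_\ell}+\kappa_\ell D_\ell,\qquad \gamma_\ell=\frac{b_\ell}{D_\ell}.$$

**Blocks.** Level $\ell$ divides the participants into consecutive blocks of size $D_\ell$, the last possibly shorter. Each block $B$ starts with a probability vector $p_B$ on the candidates and a correction function $r_B$ on $\mathcal W$. It produces updated versions $q_B$ and $r_B^+$, which become the starting values of the block *two* places later. The first two blocks start from uniform weights and the zero function.

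For $i\in B$, define the functions
$$\bar g_{\ell,i}=\sum_jp_B(j)g_{j,i},\qquad u_{\ell,i}=\sum_jq_B(j)g_{j,i},\qquad r_{\ell,i}=r_B,\qquad d_{\ell,i}=u_{\ell,i}-u_{\ell-1,i}.$$
At level 0, set $r_{0,i}=d_{0,i}=0$.

**Scores.** With $k_{-1}=0$, let
$$\Gamma_{\ell,i}=\Big(\frac{A_i}{\pi_i}-\frac{1-A_i}{1-\pi_i}\Big)(Y_{i,k_\ell}-Y_{i,k_{\ell-1}}).$$
Set $f_{0,i}=f_{H+1,i}=0$, and for $1\le\ell\le H$ set
$$f_{\ell,i}=(r_{\ell,i}+\kappa_\ell\bar g_{\ell,i}-b_\ell u_{\ell-1,i})(W_i).$$
The score of participant $i$ at level $\ell$ is $y_{\ell,i}=\Gamma_{\ell,i}+f_{\ell+1,i}-f_{\ell,i}$.

**Updates.** Choose $q_B$ to satisfy
$$q_B(j)\propto p_B(j)\exp\Big\{\eta_\ell\sum_{i\in B}g_{j,i}(W_i)y_{\ell,i}\Big\}.\tag{2}$$
This equation has a solution. Indeed, $y_{\ell,i}=y_i^0-b_{\ell+1}u_{\ell,i}(W_i)$, where $y_i^0$ does not involve $q_B$ and $b_{H+1}=0$. So (2) is the first-order condition for maximizing the strictly concave function
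$$q_B\mapsto\sum_{i\in B}\Big\{y_i^0u_{\ell,i}(W_i)-\frac{b_{\ell+1}}2u_{\ell,i}(W_i)^2\Big\}-\frac1{\eta_\ell}\mathrm{KL}(q_B\|p_B).$$
For $\ell\ge1$, update the correction pointwise:
$$r_B^+=\operatorname{clip}_{[-2,2]}\Bigg(\frac{r_B+\gamma_\ell\sum_{i\in B}d_{\ell,i}}{1+6\gamma_\ell\lambda_\ell|B|}\Bigg).\tag{3}$$

**Treatment assignment.** Use $\pi_i=1/2$ for $i\le2D_0$, and $\pi_i=u_{0,i-2D_0}(W_i)$ afterwards.

A level-$\ell$ block ending at time $t$ is processed at time $t+\max\{k_\ell,1\}$, with lower levels first. Its outcomes are then available. Because blocks are nested, so are its lower-level mixtures. The block two places later has not yet begun, so the design is well defined.

## 4 Theoretical Analysis

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Lower bound).** For every $T$, $m$, $K\le T$, $J$ and error curve, and every sufficiently large finite $\mathcal W$, each design has a law $Q$ and a library for which
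$$E[R]\gtrsim\min\{n,\sqrt{nL}\}+m\Lambda.$$

The main difficulty is that a design can reuse whatever the candidates have revealed. It might then recover its earlier losses. In our construction, the library repeatedly discloses information about the earliest outcome, chosen so that most participants again have posterior mean treatment effect zero. The same small surrogate error can then cause a fresh loss many times.

**Theorem 2 (Upper bound).** For every covariate space, law $Q$ and library, the design of Section 3 satisfies
$$E[R]\lesssim\sqrt{nL}+m\Lambda.$$
If it is run for $T'\le T$ periods, with the same levels and with $mT'$ replacing $n$ in Section 3.2, the bound is $\sqrt{mT'L}+m\Lambda$.

Since $R\le n$, the two theorems match.

**Corollary 1 (Minimax regret).** In the worst case over covariate spaces, with a known error curve,
$$\inf_{\text{design}}\ \sup_{Q,\ \text{library}}E\big[\max_j\Psi_j-\Psi_\pi\big]\asymp\min\Big\{1,\sqrt{\frac Ln}\Big\}+\frac\Lambda T.$$

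As an example, let $\epsilon_k=\epsilon$ for $1\le k<K$, and let $KL\le T$. Then
$$\Lambda=1+(K-1)\min\{1,\epsilon\sqrt L\}.$$
Fixed candidates are easier. One can follow the candidate with the best inverse-probability-weighted mean of $Y_1$ until time $2K$, and of $Y_K$ afterwards. The estimation error at time $t\ge2$ is $O(\sqrt{L/(mt)})$, and the surrogate bias is $O(\epsilon)$. This gives regret $O(\sqrt{nL}+m+mK\epsilon)$. The magnification of $\epsilon$ by $\sqrt L$ is therefore a cost of candidates that change over time.

The error curve can also be learned during the trial.

**Corollary 2 (Unknown error curve).** One design, depending only on $(T,m,K,J,\zeta)$, satisfies for every error curve, every $Q$ obeying that curve, and every library,
$$E[R]\lesssim\sqrt{L\{n+mK\log(2n)\}}+m\Lambda\log(2K).$$

Finally, call a design *log-based* if it sees the library only through the numbers $g_{j,i}(W_i)$ for enrolled participants. It may use their covariates, treatments and outcomes in any way. TMLE-OSLAD, with any outcome regression fitted to these records, is log-based.

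**Theorem 3 (Limit of log-based designs).** For every $J\ge2$ and every sufficiently large finite $\mathcal W$, each log-based design has a law $Q$ and a library for which
$$E\big[\max_j\Psi_j-\Psi_\pi\big]\gtrsim\max_{0\le k<K}\epsilon_k\sqrt{\frac{k+1}T}\ \ge\ T^{-1/2}.$$

With two candidates and uninformative surrogates, log-based designs thus lose at least order $\sqrt{K/T}$ per participant. The optimal order is $n^{-1/2}+K/T$. With a perfect first surrogate, the corresponding orders are $T^{-1/2}$ and $n^{-1/2}+T^{-1}$.

## 5 Conclusions

Under strong positivity, the minimax regret against the best candidate's context-specific value is the sum of a sampling term and a delay term. Surrogates enter only through the effective delay. Attaining this rate requires more information about the candidates than estimating their values does.

Several questions remain. We have not optimized the dependence on $\zeta$, and we do not know whether the logarithms in Corollary 2 are necessary. Assumption 2 concerns individual prediction errors, so it gives no credit to a noisy surrogate that has the correct treatment effect. Our benchmark is also evaluated along the observed history, and it can differ from the value a candidate would attain if run alone.

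## Appendix A: Proof of Lemma 1

For nonnegative sequences, define the monotone norm
$$\|x\|_*=\sqrt L\sum_{k<\tau}x_k+\Big(T\sum_{k\ge\tau}x_k^2\Big)^{1/2}.$$
Then $\Lambda=\|(\epsilon_k\wedge c_k)_k\|_*$. Treating the cases $h\le\tau$ and $h>\tau$ separately gives, for integers $h\ge1$,
$$\|(c_k1\{k<h\})_k\|_*\ge h/2,\qquad \|(1\{k<h\})_k\|_*\le 2h/c_{h-1}\le2h\sqrt L.\tag{4}$$

Let $k^*$ be the smallest maximizer of $\epsilon_k\wedge c_k$. Then $\epsilon_{k^*}\ge a_0$ and $c_{k^*}\ge a_0$. If $k<k^*$ or $k<k_0$, then $\epsilon_k>\epsilon_k\wedge c_k$, so this minimum equals $c_k$. It also equals $c_k$ at $k=0$. By (4),
$$\Lambda\ge\tfrac12\max\{1,k_0,k^*\}.$$

For $\ell\ge1$, we have $\epsilon_{k^*}>a_\ell$, so $k_\ell\ge k^*+1$. Hence $a_0\le c_{k_\ell-1}=L_\ell^{-1/2}$, which is the second claim.

Next,
$$\epsilon_k\wedge c_k\le\epsilon_k\wedge a_0\le\epsilon_k\wedge c_k+a_01\{k\le k^*\}.$$
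By (4), the last sequence has norm at most $2(k^*+1)\lesssim\Lambda$. Thus $\Lambda\asymp\|(\epsilon_k\wedge a_0)_k\|_*$.

Since $k<k_\ell$ exactly when $a_\ell<\epsilon_k$, we have $(\epsilon_k\wedge a_0)^p\asymp\sum_{\ell\ge1}a_\ell^p1\{k<k_\ell\}$ for $p=1,2$. Consequently,
$$\Lambda\asymp\sqrt L\sum_{\text{fast}}a_\ell k_\ell+\sqrt L\,\tau\sum_{\text{slow}}a_\ell+\Big(T\sum_{\text{slow}}a_\ell^2(k_\ell-\tau)\Big)^{1/2}.$$
The $a_\ell$ are geometric, and $L\tau\asymp T$ unless $\tau=0$. The middle term therefore has order $(T\tau\sum_{\text{slow}}a_\ell^2)^{1/2}$. Combining it with the last term gives (1). ∎

## Appendix B: Proof of Theorem 1

Put $\omega=1/2-\zeta$. We prove the two terms separately, each by averaging over a random choice of $Q$ and library. A library with fewer than $J$ members is padded with duplicates. The *gain* of a probability $p$ for participant $i$ is $(p-1/2)\theta(W_i)$.

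### B.1 The Sampling Term

This is the standard hypercube argument. Let $W$ be uniform on $d=\min\{L,n\}$ points, and put $\Delta=\sqrt{d/n}/8$. Draw independent uniform signs $\sigma_w$. Take $Y_1=\dots=Y_K$, equal to $1/2$ under control and Bernoulli with mean $1/2+\sigma_W\Delta$ under treatment. The candidates are the $2^d$ fixed functions with values $1/2\pm\omega$.

Condition on $W_i=w$ and on all signs except $\sigma_w$. By the chain rule, the two laws of the design's information have Kullback–Leibler divergence at most $16\Delta^2n/d=1/4$. Their total variation distance is therefore below $1/2$. The design's expected gain is at most $\omega\Delta/2$, while the best candidate gains $\omega\Delta$. Hence $E[R]\ge\omega\sqrt{nd}/16$.

### B.2 The Delay Term

Keep finitely many levels $\ell\ge1$, enough to account for half of the right side of (1). Put $\alpha_\ell=a_\ell/8$ and $N_\ell=\lceil4\sqrt{L_\ell}\rceil$.

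**Schedule.** The *deadlines* are the positive times among $T,T-(\tau+1),T-2(\tau+1),\dots$. There are at most $L$ of them. Level $\ell$ uses the positive times among $T,T-h_\ell,T-2h_\ell,\dots$, where
$$h_\ell=(\tau+1)\max\{1,\lfloor k_\ell/(\tau+1)\rfloor\}.$$
It has at most $3L_\ell$ deadlines. Each has a *window*, consisting of the last $\min\{k_\ell,h_\ell\}$ times up to and including the deadline, truncated at time 1. A level is *open* during its windows. Slow levels are always open.

**Population.** Let $W$ be uniform on $M$ points. Independently at each point, run the following process from $\mu_0=0$ and all $\mu_\ell=0$. At each deadline $e$, in increasing order:

1. For each level $\ell$ that uses $e$, draw a fresh uniform sign $\psi_{\ell,e}$. Add $\psi_{\ell,e}1\{|\mu_\ell|<1\}/N_\ell$ to $\mu_\ell$.
2. Let $x=\mu_0$ and $y=-\sum_\ell\alpha_\ell\mu_\ell$. If $|x|=1$ or $x=y$, leave $\mu_0$ unchanged. Otherwise, using fresh randomness, move $\mu_0$ to $\operatorname{sign}(x-y)$ with probability $(x-y)/\{\operatorname{sign}(x-y)-y\}$, and to $y$ with the remaining probability.

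Every move preserves the conditional mean, and every coordinate stays in $[-1,1]$. At the end, draw conditionally independent signs $Z_0$ and $Z_\ell$ with means equal to the final $\mu_0$ and $\mu_\ell$. For $k\ge1$, set
$$Y_k(0)=\frac12,\qquad Y_k(1)=\frac12+\frac14\Big\{Z_0(W)+\sum_{\ell:k_\ell\le k}\alpha_\ell Z_\ell(W)\Big\}.$$
These outcomes lie in $[0,1]$. Since $k_\ell>k$ implies $a_\ell<\epsilon_k$, we have $|Y_K-Y_k|\le\epsilon_k/16$. Assumption 2 therefore holds.

Call a point *neutral* while $|\mu_0|<1$. Between deadlines, a neutral point satisfies $\mu_0+\sum_\ell\alpha_\ell\mu_\ell=0$. In step 2 we have $|y|\le1/8$, so neutrality is lost with probability at most $8|x-y|/7$. By Lemma 1, the probability of ever losing it is at most
$$\frac87\sum_\ell3L_\ell\frac{\alpha_\ell}{N_\ell}\le\frac3{28}\sum_\ell a_\ell\sqrt{L_\ell}\le\frac3{28}.$$
Also, $P(|\mu_\ell|=1)\le E\mu_\ell^2\le3L_\ell/N_\ell^2\le3/16$. At every time and for every level, it follows that
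$$P(\text{neutral and }|\mu_\ell|<1)\ge1/2.\tag{5}$$

**Library.** For each deadline, draw an independent uniform sign $\sigma_e$, common to all points. At time $t$, let the $\mu$'s have their values after all deadlines before $t$. For an open level $\ell$, let $e(\ell)\ge t$ be its next deadline.

The candidates are indexed by sign vectors $j=(j_e)$, so there are at most $2^L\le J$ of them. Define the functions
$$v_t=\mu_0+\sum_\ell\alpha_\ell\mu_\ell,\qquad z_t^j=\sum_{\ell\text{ open}}\frac{\alpha_\ell}{N_\ell}1\{|\mu_\ell|<1\}\,j_{e(\ell)}\sigma_{e(\ell)}\psi_{\ell,e(\ell)}.$$
Set $g_{j,t}(w)=1/2$ if $w$ was enrolled before time $t$. Otherwise set
$$g_{j,t}(w)=1/2+\omega\operatorname{sign}\{v_t(w)+z_t^j(w)\}.$$
Each realization of the construction gives an admissible law and library.

**The design's information.** Condition on all $n$ covariates, and suppose that they are distinct. This fails with probability at most $n^2/M$. Since $|R|\le n$, the failure is negligible for large $M$.

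Let $\mathcal P_t$ contain all variables attached to deadlines before $t$, including their signs $\sigma_e$. Let $\mathcal I_t$ contain $\mathcal P_t$, the seeds used for all of the design's randomization, and the following:

- $Z_0(W_i)$ for $t_i<t$, and $Z_\ell(W_i)$ for $t_i\le t-k_\ell$;
- for each open level, the products $\sigma_{e(\ell)}\psi_{\ell,e(\ell)}(w)$ at all points not enrolled before its current window began.

The functions issued up to time $t$ are $\mathcal I_t$-measurable. By induction, so are the design's observations and decisions.

The current window of level $\ell$ began after time $t-k_\ell$. For each pair $(w,\ell)$, the list therefore contains at most one of $Z_\ell(w)$ and $\sigma_{e(\ell)}\psi_{\ell,e(\ell)}(w)$.

Given $\mathcal P_t$, group each $Z_\ell(w)$, $\ell\ge1$, with the remaining signs of level $\ell$ at $w$. These groups are independent across levels and points. Given all of them, $\mu_0(w)$ is still a martingale, so the conditional mean of $Z_0(w)$ is its current value. Because the $Z_0(w)$ are binary, they too are conditionally independent of the groups and of each other.

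It follows that, given $\mathcal P_t$ and $\sigma$, the listed products are independent uniform signs, independent of the listed $Z$'s. The conditional law of the list thus does not depend on $(\sigma_e)_{e\ge t}$, and these signs remain uniform given $\mathcal I_t$. For a point $w$ enrolled at time $t$, we conclude that
$$E[\theta(w)\mid\mathcal I_t,\sigma]=\tfrac14\{v_t(w)+z_t^\sigma(w)\},\qquad E[\theta(w)\mid\mathcal I_t]=\tfrac14v_t(w).$$

**Regret.** For each participant enrolled at time $t$, candidate $j=\sigma$ has expected gain $\omega E|v_t+z_t^\sigma|/4$. The design's expected gain is at most $\omega E|v_t|/4$. We have $v_t=0$ at neutral points, and Jensen's inequality applies at the others. The difference is therefore at least
$$\frac\omega4E\big[1\{\text{neutral}\}|z_t^\sigma|\big].$$

Put $S_t=\sum_{\ell\text{ open}}\alpha_\ell^2/N_\ell^2$. If $S_t>0$, Khintchine's inequality gives
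$$E\big[|z_t^\sigma|\ \big|\ \mathcal P_t\big]\gtrsim\Big(\sum_{\ell\text{ open}}\frac{\alpha_\ell^2}{N_\ell^2}1\{|\mu_\ell|<1\}\Big)^{1/2}\ge S_t^{-1/2}\sum_{\ell\text{ open}}\frac{\alpha_\ell^2}{N_\ell^2}1\{|\mu_\ell|<1\}.$$
By (5) and $N_\ell\le5\sqrt{L_\ell}$,
$$E[R]\gtrsim m\sum_{t=1}^T\Big(\sum_{\ell\text{ open at }t}\frac{a_\ell^2}{L_\ell}\Big)^{1/2}.$$

Keeping only slow levels gives $m(T\sum_{\text{slow}}a_\ell^2k_\ell)^{1/2}$. If there are fast levels, then $\tau\ge1$, and at least $\lfloor(T+1)/(\tau+1)\rfloor\ge L/4$ deadlines occur at time $\tau$ or later. Each fast level is then open for at least $Lk_\ell/4$ periods. Every set of levels satisfies $(\sum a_\ell^2)^{1/2}\ge\frac12\sum a_\ell$. Keeping only fast levels therefore gives at least $(m\sqrt L/8)\sum_{\text{fast}}a_\ell k_\ell$. By (1), $E[R]\gtrsim m\Lambda$. ∎

## Appendix C: Proofs of the Upper Bounds

### C.1 Proof of Theorem 2

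If $L\ge n$, then $R\le n\le\sqrt{nL}$. Assume $L<n$. Use the filtration generated by the full data and treatments of successive participants. The functions $g_{j,i}$, $\bar g_{\ell,i}$ and $r_{\ell,i}$, and the function used to assign $A_i$, are predictable. For the analysis, process all remaining blocks after the trial ends.

Write $\delta_\ell=\theta_{k_\ell}-\theta_{k_{\ell-1}}$ and $\Gamma_i=\sum_{\ell=0}^H\Gamma_{\ell,i}$. Let $\mathcal K_\ell$ be the sum of $\mathrm{KL}(q_B\|p_B)$ over the blocks of level $\ell$, with $\mathcal K_{-1}=0$. These sums are bounded because the scores are. Define
$$F_{\ell,i}=-u_{\ell,i}(W_i)\Gamma_{\ell,i}+d_{\ell,i}(W_i)r_{\ell,i}(W_i)+\tfrac12b_\ell d_{\ell,i}(W_i)^2,$$
$$\bar F_{\ell,i}=-\langle u_{\ell,i},\delta_\ell\rangle+\langle d_{\ell,i},r_{\ell,i}\rangle+\tfrac12b_\ell\|d_{\ell,i}\|^2.$$

**Step 1: the weights.** By (2), for every $j$,
$$\eta_\ell\sum_{i\in B}(g_{j,i}-u_{\ell,i})(W_i)y_{\ell,i}=\log\frac{q_B(j)}{p_B(j)}-\mathrm{KL}(q_B\|p_B).$$
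Telescoping over the odd and the even blocks gives
$$\sum_i(g_{j,i}-u_{\ell,i})(W_i)y_{\ell,i}\le(2\log J-\mathcal K_\ell)/\eta_\ell.$$

Now fix $i$, evaluate all functions at $W_i$, and drop $i$ from the notation. Summation by parts gives
$$\sum_{\ell=0}^H(g_j-u_\ell)(f_{\ell+1}-f_\ell)=\sum_{\ell=1}^Hd_\ell f_\ell.$$
Here $f_\ell=r_\ell+\kappa_\ell(\bar g_\ell-u_{\ell-1})-\beta u_{\ell-1}$, and
$$d_\ell(\bar g_\ell-u_{\ell-1})\ge\tfrac12d_\ell^2-\tfrac12(u_\ell-\bar g_\ell)^2,\qquad -\sum_{\ell=1}^Hd_\ell u_{\ell-1}\ge\tfrac12\sum_{\ell=1}^Hd_\ell^2-\tfrac12.$$
The second inequality follows by telescoping $u_\ell^2-u_{\ell-1}^2$.

Pinsker's inequality gives $\sum_i(u_{\ell,i}-\bar g_{\ell,i})(W_i)^2\le D_\ell\mathcal K_\ell/2$. Sum over levels and participants, and use the definition of $\eta_\ell$:
$$\max_j\sum_ig_{j,i}(W_i)\Gamma_i+\sum_{\ell,i}F_{\ell,i}\le\sum_\ell\Big(\frac{2\log J}{\eta_\ell}-\frac{4\mathcal K_\ell}{\lambda_\ell}\Big)+\frac{\beta n}2.\tag{6}$$

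**Step 2: from the sample to the population.** We claim that, for a constant $C$ depending only on $\zeta$,
$$E\sum_i\big(\bar F_{\ell,i}-F_{\ell,i}-3\lambda_\ell\|r_{\ell,i}\|^2\big)\le\frac2{\lambda_\ell}E(\mathcal K_\ell+\mathcal K_{\ell-1})+C\lambda_\ell ns_\ell^2.\tag{7}$$

Given the data, attach two independent candidate labels to each block of level $\ell$ and, if $\ell\ge1$, to each block of level $\ell-1$. Draw them from $q_B$ under a joint law $\mathbb Q$, and from $p_B$ under a joint law $\mathbb P$. The data have the same law in both cases, so
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=2E(\mathcal K_\ell+\mathcal K_{\ell-1}).$$

Define $G_i$ and $\bar G_i$ by modifying $F_{\ell,i}$ and $\bar F_{\ell,i}$ as follows, leaving $r_{\ell,i}$ unchanged. In the linear terms, replace each mixture by the candidate with its block's first label. Replace $d_{\ell,i}^2$ by the product of the first-label difference and the second-label difference. Under $\mathbb Q$, the conditional means of $G_i$ and $\bar G_i$ given the data are $F_{\ell,i}$ and $\bar F_{\ell,i}$.

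Under $\mathbb P$, a block's labels can be drawn when the block begins, and they do not affect the trial. In this enlarged filtration, $G_i$ has conditional mean $\bar G_i$. Assumptions 1 and 2 bound the conditional second moment of $\Gamma_{\ell,i}$ by $18s_\ell^2/\zeta$. Also $b_\ell\le s_\ell$. Hence $G_i$ has conditional second moment at most
$$V_i=Cs_\ell^2+3\|r_{\ell,i}\|^2.$$

We have $|G_i|\le1/\zeta+2+b_\ell/2$ and $s_\ell>\frac12\sqrt{L/n}$, so $\lambda_\ell|G_i|\le1$. The bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ now gives
$$E_{\mathbb P}\exp\Big\{\lambda_\ell\sum_i(\bar G_i-G_i)-\lambda_\ell^2\sum_iV_i\Big\}\le1.$$
The Donsker–Varadhan inequality $E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log E_{\mathbb P}e^X$ yields (7).

**Step 3: the corrections.** For $\ell\ge1$, put $\rho_\ell=\theta_{k_H}-\theta_{k_{\ell-1}}$. Then $|\rho_\ell|\le2$ and $\|\rho_\ell\|\le6a_\ell$. Write $x_B=\sum_{i\in B}d_{\ell,i}$. At each covariate value, (3) minimizes
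$$z\mapsto-x_Bz+3\lambda_\ell|B|z^2+\frac{(z-r_B)^2}{2\gamma_\ell}$$
over $[-2,2]$. Strong convexity and Young's inequality give
$$x_B(\rho_\ell-r_B)+3\lambda_\ell|B|(r_B^+)^2\le3\lambda_\ell|B|\rho_\ell^2+\frac{(\rho_\ell-r_B)^2-(\rho_\ell-r_B^+)^2}{2\gamma_\ell}+\frac{\gamma_\ell x_B^2}2.$$

By Cauchy–Schwarz, $\gamma_\ell x_B^2\le b_\ell\sum_{i\in B}d_{\ell,i}^2$. The initial corrections vanish and block sizes do not increase, so $\sum_B|B|r_B^2\le\sum_B|B|(r_B^+)^2$. Telescope over the odd and the even blocks, and integrate:
$$\sum_i\langle d_{\ell,i},\rho_\ell\rangle\le\sum_i\Big(\langle d_{\ell,i},r_{\ell,i}\rangle+\frac{b_\ell}2\|d_{\ell,i}\|^2-3\lambda_\ell\|r_{\ell,i}\|^2\Big)+36a_\ell^2\Big(\frac{D_\ell}{b_\ell}+3\lambda_\ell n\Big).$$

Since $\rho_\ell=\sum_{\ell'=\ell}^H\delta_{\ell'}$,
$$-\langle u_{0,i},\theta_{k_H}\rangle=-\sum_{\ell=0}^H\langle u_{\ell,i},\delta_\ell\rangle+\sum_{\ell=1}^H\langle d_{\ell,i},\rho_\ell\rangle.$$
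Therefore
$$-\sum_i\langle u_{0,i},\theta_{k_H}\rangle\le\sum_{\ell,i}\big(\bar F_{\ell,i}-3\lambda_\ell\|r_{\ell,i}\|^2\big)+36\sum_{\ell=1}^Ha_\ell^2\Big(\frac{D_\ell}{b_\ell}+3\lambda_\ell n\Big).\tag{8}$$

**Step 4: conclusion.** Combine (6), (7) and (8). Because $\lambda_\ell$ increases with $\ell$, each $E\mathcal K_\ell$ has a nonpositive total coefficient. Substituting the tuning parameters gives
$$E\Big[\max_j\sum_ig_{j,i}(W_i)\Gamma_i-\sum_i\langle u_{0,i},\theta_{k_H}\rangle\Big]\lesssim\sqrt{nL}\sum_{\ell=0}^Hs_\ell+\sqrt L\sum_{\ell\le H,\text{ fast}}a_\ell D_\ell+\beta n.\tag{9}$$
As $H+1\le2^H<2\sqrt{n/L}$, the first term on the right is at most $2\sqrt{nL}+2\beta n$.

Three replacements turn the left side of (9) into $E[R]$.

- Replacing $\Gamma_i$ by $\theta_{k_H}(W_i)$ costs $O(\sqrt{nL})$, by the Azuma–Hoeffding bound for the maximum of $J$ martingales with bounded increments.
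- Replacing $\theta_{k_H}$ by $\theta$ costs $O(na_H)=O(\sqrt{nL})$.
- The assignment functions are the $u_{0,i}$, with at most $2D_0$ of them exchanged for the constant $1/2$. They are predictable when used, so $E\sum_i\pi_i\theta(W_i)\ge E\sum_i\langle u_{0,i},\theta\rangle-2D_0$.

Since $D_\ell\le2m\max\{k_\ell,1\}$, Lemma 1 gives the theorem. For a shorter run, the same proof applies with $mT'$ in place of $n$. The term $\beta n$ is then still at most $m(2T\sum_{\text{slow}}a_\ell^2k_\ell)^{1/2}$. ∎

### C.2 Proof of Corollary 2

Put $K_\nu=\min\{2^\nu,K\}$ for $0\le\nu\le\lceil\log_2K\rceil$. Randomize equally at time 1, which costs at most $m\lesssim m\Lambda$. Stage $\nu$ starts at time $2K_\nu$, if the trial is still running. It lasts until the next stage or the end of the trial.

At the start of stage $\nu$, the outcomes up to lag $K_\nu$ are known for the first $mK_\nu$ participants. For $1\le k<K_\nu$, let $U_k$ be the average over these participants of
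$$\Big(\frac{A_i}{\pi_i}+\frac{1-A_i}{1-\pi_i}\Big)(Y_{i,K_\nu}-Y_{i,k})^2.$$
The terms lie in $[0,1/\zeta]$ and have the constant conditional mean
$$\bar U_k=\sum_aE\{Y_{K_\nu}(a)-Y_k(a)\}^2\le8\epsilon_k^2.$$

Set $x_\nu=2\log(2n^2)/(\zeta mK_\nu)$. By the multiplicative Chernoff bound, with probability at least $1-1/n$, both $\bar U_k\le2U_k+x_\nu$ and $U_k\le2\bar U_k+x_\nu$ hold for all $k$. Failures contribute at most 1 to the expected regret over all stages. On success,
$$\hat\epsilon_k=1\wedge\max_{k\le k'<K_\nu}(2U_{k'}+x_\nu)^{1/2},$$
with $\hat\epsilon_0=1$ and $\hat\epsilon_{K_\nu}=0$, is a valid error curve for the outcome $Y_{K_\nu}$. It satisfies $\hat\epsilon_k\lesssim\epsilon_k+\sqrt{x_\nu}$. By (4), its effective delay is $O(\Lambda+K_\nu\sqrt{Lx_\nu})$.

During the stage, run a fresh copy of the design with this curve, treating $Y_{K_\nu}$ as primary. In a stage with $K_\nu<K$, the change of outcome costs $O(mK_\nu\epsilon_{K_\nu})$. This is $O(m\Lambda)$ by (4), because $\epsilon_k\wedge c_k\ge\epsilon_{K_\nu}c_k$ for $k<K_\nu$.

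Apply Theorem 2 conditionally on the full data and treatments of earlier participants. A stage with $n_\nu$ participants then costs
$$O\Big(\sqrt{n_\nu L}+m\Lambda+\sqrt{mK_\nu L\log(2n)}\Big).$$
Regret is subadditive over stages, and $n_\nu\le2mK_\nu$ whenever $K_\nu<K$. Summing the geometric series proves the corollary. ∎

## Appendix D: Proof of Theorem 3

We embed the blocking argument of Weinberger and Ordentlich (2002) in an i.i.d. population. Fix $0\le k<K$. Let $W$ be uniform on $M$ points, each carrying an independent uniform sign $Z(w)$. Set all outcomes to $1/2$, except that
$$Y_{k'}(1)=\tfrac12+\tfrac12\epsilon_kZ(W)\qquad\text{for }k'>k.$$
Assumption 2 holds, and $\theta=\epsilon_kZ/2$.

Divide time into $S=\lfloor T/(k+1)\rfloor$ intervals of length $k+1$, with independent uniform signs $\sigma_1,\dots,\sigma_S$. In interval $s$, the two candidates are $1/2\pm\omega\sigma_sZ(w)$. At any remaining times, both equal $1/2$. As in Appendix B, we may assume that all covariates are distinct.

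During interval $s$, a log-based design sees the products $\sigma_sZ(W_i)$ for that interval's participants, but none of their informative outcomes. Flip $\sigma_s$ together with these participants' signs $Z(W_i)$. This preserves the joint law and the design's information, but reverses their treatment effects. The design's expected gain is therefore zero. It is also zero at the remaining times, when the current signs are unobserved.

The better candidate has expected total gain
$$\frac{\omega\epsilon_k}2\,m(k+1)\,E\Big|\sum_{s=1}^S\sigma_s\Big|\gtrsim m\epsilon_k\sqrt{(k+1)T}.$$
Divide by $n=mT$ and maximize over $k$. ∎
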